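# Boundary Values of the Euler Equation in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transversality condition says that a certain limit is zero. We ask which other limits can occur along interior solutions of the Euler equation, and whether the limit determines the solution. Consider the concave one-sector stochastic growth model with nonnegative utility, infinite marginal utility at zero, and finite value. There the limit, suitably normalized, is a finite measure on the sequences of shocks, and it does determine the solution. If every plan is equalizing, as when utility is bounded, then every finite measure that is locally absolutely continuous with respect to the law of the shocks occurs. Under constant returns we obtain a classification without the equalizing hypothesis. The measure then splits into a part that vanishes exactly for thrifty plans and a part that vanishes exactly for equalizing plans, and the first part can be prescribed.

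## 1 Introduction

In many concave models, an interior plan is optimal exactly when it satisfies the Euler equation and a transversality condition; see Weitzman (1973), Stokey and Lucas (1989) and Kamihigashi (2005). Karatzas and Sudderth (2008), cited below as K&S, connected this characterization with the "thrifty" and "equalizing" conditions of Dubins and Savage (1965). In their account, both transversality and equalizing require a nonnegative process to tend to zero in expectation. This suggests treating transversality as a zero boundary condition at infinity. Our object is to study the Euler equation with the other boundary conditions.

When the equation is linear, its solutions are known to be indexed by martingales; see Gouriéroux, Laffont and Monfort (1982) and Blanchard and Watson (1982). For example, with logarithmic utility and production function $zx^\alpha$, the Euler equation is linear in the ratio of output to consumption. Its positive solutions are $(1-\alpha\beta)^{-1}+(\alpha\beta)^{-n}N_n$, where $\{N_n\}$ is any nonnegative martingale.

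For nonlinear models, the closest work we know gives tests for a single plan. Cass (1972) detects overaccumulation from the growth of prices along a deterministic path. Mitra and Roy (2017) prove, for the canonical one-sector stochastic model, that an interior stationary solution of the Euler equation is optimal if and only if it is continuous. Mitra and Roy (2020) show that this can fail for more general technologies, and give other sufficient conditions. We have not found a description of all the solutions, history-dependent ones included, by their behavior at infinity.

Section 2 treats any number of capital goods. It compares the limit in the transversality condition with the loss from using the plan, and proves a first uniqueness theorem. In Section 3 we turn to the one-sector model, define the boundary measure, and show that it determines the plan. Section 4 contains the main result, Theorem 8: if every plan is equalizing, the boundary measure can be any finite, locally absolutely continuous measure. Section 5 deals with constant returns, where no equalizing hypothesis is needed. A technical lemma is proved in the Appendix.

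## 2 The limit in the transversality condition

A state is a pair $s=(x,z)$, where $x\in[0,\infty)^l$ and the shock $z$ lies in a Borel subset $Z$ of a Euclidean space. The player selects $y\in\Gamma(x,z)\subseteq[0,\infty)^l$, earns $F(x,y,z)\ge0$, and moves to $(y,\xi)$, where $\xi$ has distribution $q(\cdot|z)$. Rewards are discounted by $\beta\in(0,1)$.

All the data are Borel, and the action sets are nonempty. For each $z$, the graph of $\Gamma(\cdot,z)$ is convex and contains $(0,0)$, and $F(\cdot,\cdot,z)$ is concave on this graph and differentiable in its interior. Both $\Gamma$ and $F$ are nondecreasing in $x$. *Throughout the paper, the optimal reward $V$ is assumed finite at every state.* It satisfies the Bellman equation, and is concave and nondecreasing in $x$ (K&S, Section 2 and Lemmas 6 and 7).

Fix the initial state $s_1=(x_1,z_1)$. Let $\mathbb P$ be the law of $(z_1,z_2,\dots)$ on $\Omega=Z^{\mathbb N}$, let $\mathcal F_n$ be generated by $z_1,\dots,z_n$, and write $\mathbb E_n$ for conditional expectation given $\mathcal F_n$. A plan $\pi$ amounts to a sequence of $\mathcal F_n$-measurable actions $x_{n+1}\in\Gamma(s_n)$, where $s_n=(x_n,z_n)$. Plans that agree almost surely are identified. Put

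$$r_n:=\beta^{n-1}F(x_n,x_{n+1},z_n),\qquad R^\pi:=\sum_n\mathbb E\,r_n,\qquad L^\pi:=\lim_n\beta^{n-1}\mathbb E\,V(s_n).$$

We use the following facts from Section 2 of K&S. The sequence $\{\beta^{n-1}V(s_n)\}$ is a supermartingale, and

$$R^\pi+L^\pi\le V(s_1).\tag{2.1}$$

The plan is *thrifty* if equality holds in (2.1), and *equalizing* if $L^\pi=0$. It is thrifty if and only if, almost surely, each of its actions attains the supremum in the Bellman equation.

**Definition 1.** We call $\pi$ an *Euler plan* if, almost surely and for all $n$, the point $(x_n,x_{n+1})$ is interior to the graph of $\Gamma(\cdot,z_n)$ and

$$D_yF(x_n,x_{n+1},z_n)+\beta\,\mathbb E_n\,p_{n+1}=0,\qquad p_n:=D_xF(x_n,x_{n+1},z_n).\tag{2.2}$$

The vectors $p_n$ are nonnegative. The quantity in the transversality condition is the present value of the stock,

$$m_n:=\beta^{n-1}p_n\cdot x_n .$$

Let $\tilde\pi$ be an arbitrary plan starting from $(\tilde x_1,z_1)$, and mark its quantities with a tilde. Set $k_n:=\beta^{n-1}p_n\cdot\tilde x_n$. Let $d_n\ge0$ be the amount by which the tangent plane to $\beta^{n-1}F(\cdot,\cdot,z_n)$ at $(x_n,x_{n+1})$ exceeds that function at $(\tilde x_n,\tilde x_{n+1})$. By (2.2),

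$$\tilde r_n+d_n+\mathbb E_nk_{n+1}+m_n=r_n+k_n+\mathbb E_nm_{n+1}.\tag{2.3}$$

The choice $\tilde x_n\equiv0$ gives $m_n\le r_n+\mathbb E_nm_{n+1}$. Hence $\mathbb E(r_1+\dots+r_{n-1}+m_n)$ is nondecreasing, and

$$T^\pi:=\lim_n\mathbb E\,m_n$$

exists in $[0,\infty]$. The transversality condition is $T^\pi=0$.

Suppose that every $\mathbb E\,m_n$ is finite, as it is when $T^\pi<\infty$. By induction, all the terms in (2.3) are then integrable, and summation gives

$$\sum_{n<N}\mathbb E(\tilde r_n+d_n)+\mathbb E\,k_N=\sum_{n<N}\mathbb E\,r_n+\mathbb E\,m_N+p_1\cdot(\tilde x_1-x_1).\tag{2.4}$$

Thus every Euler plan satisfies

$$V(x,z_1)\le R^\pi+T^\pi+p_1\cdot(x-x_1)\quad\text{for all }x.\tag{2.5}$$

So far this is the usual sufficiency argument (Stokey and Lucas, 1989, Theorem 4.15). Its case of equality is tied to thriftiness.

**Theorem 1.** *Every Euler plan satisfies*

$$L^\pi\le V(s_1)-R^\pi\le T^\pi,$$

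*and is thrifty if and only if $L^\pi=T^\pi$. If $F$ is strictly concave in $y$, an Euler plan is thrifty if and only if $V(s_1)-R^\pi=T^\pi$.*

*Proof.* The inequalities are (2.1) and (2.5), and they show that $L^\pi=T^\pi$ implies thriftiness. If $\pi$ is thrifty, we argue as in Theorem 9 of K&S. For small $\varepsilon>0$ the action $x_{n+1}$ is available at $((1+\varepsilon)x_n,z_n)$, so

$$V(s_n)+\varepsilon\,p_n\cdot x_n+o(\varepsilon)\le V((1+\varepsilon)x_n,z_n)\le(1+\varepsilon)V(s_n).$$

The second inequality holds because $V$ is concave and nonnegative. Hence $m_n\le\beta^{n-1}V(s_n)$, and $T^\pi\le L^\pi$.

Now let $F$ be strictly concave in $y$, and suppose $V(s_1)=R^\pi+T^\pi$. Take plans from $s_1$ whose rewards tend to $V(s_1)$. By (2.4), their numbers $d_1$ tend to zero. As a function of the first action, $d_1$ is convex and vanishes only at the interior point $x_2$. Therefore the first actions converge to $x_2$.

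The function $\psi(y)=F(x_1,y,z_1)+\beta\int V(y,\xi)\,q(d\xi|z_1)$ bounds the reward of any plan with first action $y$. It is finite and concave on $\Gamma(s_1)$, hence continuous at $x_2$. So $\psi(x_2)=V(s_1)$.

Let $R_2$ and $T_2$ denote the reward and the transversality limit of the continuation of $\pi$ from $s_2$, which is almost surely an Euler plan. By monotone convergence,

$$\beta\,\mathbb E[R_2+T_2-V(s_2)]=R^\pi+T^\pi-\psi(x_2)=0.$$

The integrand is nonnegative by (2.5), so it vanishes almost surely. Repeating the argument, we find that every action attains the supremum in the Bellman equation. $\square$

Write $m_n^i:=\beta^{n-1}p_n^ix_n^i$ for the value of the $i$th good. The next proof starts from the product of price differences and stock differences that is familiar in turnpike theory (Cass and Shell, 1976).

**Theorem 2.** *Let $F$ be strictly concave in $y$. Let $\pi,\tilde\pi$ be Euler plans from the same state, with $\mathbb E\,m_n$ and $\mathbb E\,\tilde m_n$ finite for all $n$. If $\liminf_n\sum_i\mathbb E|m_n^i-\tilde m_n^i|=0$, then $\pi=\tilde\pi$.*

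*Proof.* Add (2.4) to the identity obtained by exchanging the two plans. The inequality of arithmetic and geometric means gives

$$\sum_{n<N}\mathbb E(d_n+\tilde d_n)=\beta^{N-1}\mathbb E[(p_N-\tilde p_N)\cdot(x_N-\tilde x_N)]\le\sum_i\mathbb E\Big(\sqrt{m_N^i}-\sqrt{\tilde m_N^i}\Big)^2.$$

Since $(\sqrt a-\sqrt b)^2\le|a-b|$, every $d_n$ vanishes almost surely. By strict concavity, $x_n=\tilde x_n$ and $d_n=0$ imply $x_{n+1}=\tilde x_{n+1}$. $\square$

## 3 The boundary measure of an Euler plan

From now on we work with the one-sector model of Brock and Mirman (1972), with Markov shocks. Thus $l=1$, $x_1>0$, and

$$\Gamma(x,z)=[0,\gamma(x,z)],\qquad F(x,y,z)=u(\gamma(x,z)-y).$$

The production function $\gamma(\cdot,z)$ is continuous and concave, vanishes at $0$, and has a positive derivative $\gamma'(\cdot,z)$ on $(0,\infty)$. The utility $u:[0,\infty)\to[0,\infty)$ is continuous, strictly concave, and differentiable on $(0,\infty)$, with $u'(0+)=\infty$. It follows that $0<cu'(c)\le u(c)$ for $c>0$. We assume no bounds on the shocks or on the stock.

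With consumption $c_n:=\gamma(s_n)-x_{n+1}$, we have $p_n=\gamma'(s_n)u'(c_n)$, and the Euler equation reads

$$u'(c_n)=\beta\,\mathbb E_n[\gamma'(s_{n+1})u'(c_{n+1})].\tag{3.1}$$

Under decreasing returns $T^\pi$ can be infinite for every nonoptimal Euler plan, so $m_n$ has to be normalized. Define the saving rate, the elasticity of output, and the running product of the elasticities by

$$\rho_n:=\frac{x_{n+1}}{\gamma(s_n)}\in(0,1),\qquad \eta_n:=\frac{x_n\gamma'(s_n)}{\gamma(s_n)}\in(0,1],\qquad\theta_n:=\eta_1\cdots\eta_{n-1}.$$

Empty products equal one. The normalized value of the stock is

$$b_n:=\theta_nm_n=\beta^{n-1}\sigma_np_n,\qquad\text{where }\sigma_n:=\theta_nx_n.$$

Notice that

$$\sigma_1=x_1,\qquad\sigma_{n+1}=\rho_n\sigma_n\gamma'(s_n).\tag{3.2}$$

Writing $G_n:=\gamma'(s_1)\cdots\gamma'(s_n)$, we obtain the factorization

$$b_n=w_nM_n,\qquad w_n:=x_1\rho_1\cdots\rho_{n-1},\qquad M_n:=\beta^{n-1}G_nu'(c_n).\tag{3.3}$$

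By (3.1), $\{M_n\}$ is a martingale.

Let $\mathcal M$ be the set of finite measures $\mu$ on $\Omega$ that are *locally absolutely continuous*: on each $\mathcal F_n$, the measure $\mu$ has a density $\mu_n$ with respect to $\mathbb P$. By Kolmogorov's extension theorem, every nonnegative martingale is the density sequence of exactly one $\mu\in\mathcal M$. Such a measure may well be singular to $\mathbb P$ on $\Omega$. We write $|\mu|$ for its total mass.

**Lemma 3.** *For every Euler plan there is a unique $\mu\in\mathcal M$ such that $\mathbb E|b_n-\mu_n|\to0$. With $Y_n:=\mathbb E_n\sum_{k\ge n}r_k$, we have*

$$\frac{\mu_n}{\theta_n}\le m_n\le\frac{\mu_n}{\theta_n}+Y_n,\qquad T^\pi=\int_\Omega\frac{d\mu}{\prod_k\eta_k}.\tag{3.4}$$

*The plan is optimal if and only if $\mu=0$.*

*Proof.* By (3.3), $\mathbb E_nb_{n+1}=\rho_nb_n$. Hence

$$0\le b_n-\mathbb E_nb_{n+1}=\theta_{n+1}\beta^{n-1}c_nu'(c_n)\le\theta_nr_n.$$

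So $\{b_n\}$ is a nonnegative supermartingale, and $\mu_n:=\lim_N\mathbb E_nb_N$ is a martingale. Since $\theta_n$ is nonincreasing, summation gives $0\le b_n-\mu_n\le\theta_nY_n$. This proves the inequalities in (3.4), and also the convergence, because $\mathbb E\,Y_n\to0$. Uniqueness holds because the $L^1$ distance between two martingales is nondecreasing.

Next, $T^\pi=\lim_n\mathbb E[\mu_n/\theta_n]=\lim_n\int\theta_n^{-1}d\mu$, and monotone convergence gives the formula for $T^\pi$. In particular, $T^\pi=0$ exactly when $\mu=0$. By Theorem 1, $T^\pi=0$ exactly when $\pi$ is optimal. $\square$

**Definition 2.** The measure in Lemma 3 is the *boundary measure* of $\pi$, and is denoted by $\mu^\pi$.

The weights $\theta_n$ depend on the plan, so Theorem 2 does not show that $\mu^\pi$ determines $\pi$. Instead, we follow two plans along those histories on which one of them keeps consuming less than the other.

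**Lemma 4.** *Let $\pi\ne\tilde\pi$ be Euler plans from $s_1$. After exchanging them if necessary, there are events $A_N\in\mathcal F_N$, for all large $N$, on which $M_N>\tilde M_N$ and $w_N\ge\tilde w_N$, and such that*

$$\liminf_N\mathbb E\big[w_N(M_N-\tilde M_N);A_N\big]>0.$$

*Proof.* Let $n$ be the first day for which $\mathbb P(c_n\ne\tilde c_n)>0$. Then $x_k=\tilde x_k$ for $k\le n$. After a possible exchange, there is a $\delta>0$ such that $A_n:=\{\tilde c_n-c_n\ge\delta G_n\}$ has positive probability. On this event $M_n>\tilde M_n$. For $N>n$ put

$$A_N:=A_n\cap\{M_k>\tilde M_k\text{ for }n<k\le N\}.$$

We claim that on $A_N$

$$c_k<\tilde c_k\quad\text{and}\quad x_{k+1}-\tilde x_{k+1}\ge\delta G_k,\qquad n\le k\le N.\tag{3.5}$$

This is clear for $k=n$. If it holds before day $k$, then $x_j\ge\tilde x_j$ for $j\le k$, and so $G_k\le\tilde G_k$. The inequality $M_k>\tilde M_k$ now forces $c_k<\tilde c_k$. By concavity,

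$$x_{k+1}-\tilde x_{k+1}\ge\gamma(s_k)-\gamma(\tilde s_k)\ge\gamma'(s_k)(x_k-\tilde x_k)\ge\delta G_k.$$

This proves (3.5). It follows that $\rho_k\ge\tilde\rho_k$ for $k\le N$, and hence $w_N\ge\tilde w_N$, on $A_N$.

The martingale $M-\tilde M$ is nonpositive at time $N+1$ on $A_N\setminus A_{N+1}$. Therefore

$$\mathbb E[M_N-\tilde M_N;A_N]\ge\mathbb E[M_n-\tilde M_n;A_n]=:\varepsilon_0>0.\tag{3.6}$$

It remains to control the factor $w_N$. Let $\nu\in\mathcal M$ have densities $M_k$, and let $A:=\bigcap_NA_N$. By (3.5),

$$\int_A\sum_{k\ge n}\frac{c_k}{x_{k+1}}\,d\nu\le\sum_{k\ge n}\mathbb E\Big[\frac{M_kc_k}{\delta G_k};A_k\Big]\le\frac1\delta\sum_k\beta^{k-1}\mathbb E[c_ku'(c_k)]\le\frac{R^\pi}\delta<\infty.$$

Since $1/\rho_k=1+c_k/x_{k+1}$, the decreasing limit $w_\infty$ of $w_N$ is positive $\nu$-almost everywhere on $A$. Choose $\varepsilon>0$ with $\nu(A\cap\{w_\infty<\varepsilon\})<\varepsilon_0/2$. For large $N$ we then have $\nu(A_N\cap\{w_N<\varepsilon\})<\varepsilon_0/2$. Together with (3.6), this yields

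$$\mathbb E\big[w_N(M_N-\tilde M_N);A_N\big]\ge\varepsilon\big(\varepsilon_0-\nu(A_N\cap\{w_N<\varepsilon\})\big)\ge\varepsilon\varepsilon_0/2.\qquad\square$$

**Theorem 5.** *In the one-sector model, two Euler plans from $s_1$ with the same boundary measure are equal.*

*Proof.* Equality of the measures implies $\mathbb E|b_N-\tilde b_N|\to0$. If the plans were different, we would have $b_N-\tilde b_N\ge w_N(M_N-\tilde M_N)$ on the events $A_N$ of Lemma 4, a contradiction. $\square$

## 4 Prescribing the boundary measure

We construct plans by monotone iteration on the Euler equation, in the manner of Coleman (1991). The desired boundary behavior is $p_n\approx\beta^{1-n}\mu_n/\sigma_n$, so we adjoin $\sigma$ to the state.

Let $\mathcal C$ be the class of functions $f:(0,\infty)^2\to[0,\infty)$ such that $f(x,\sigma)$ is nonincreasing in each variable and $\sigma f(x,\sigma)$ is nondecreasing in $\sigma$. For $\Lambda\in\mathcal C$ and $z\in Z$ define

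$$(K_z\Lambda)(x,\sigma):=\gamma'\cdot\inf_{0<\rho<1}\max\big\{u'((1-\rho)\gamma),\ \Lambda(\rho\gamma,\rho\sigma\gamma')\big\},\tag{4.1}$$

where $\gamma$ and $\gamma'$ are evaluated at $(x,z)$. Also put $U(y,z):=\beta\int V(y,\xi)\,q(d\xi|z)$. By the Bellman equation, $U(y,z)$ is finite for small $y>0$. It is concave and nonnegative, and hence finite for all $y$.

**Lemma 6.** *Let $\Lambda\in\mathcal C$.*

*(a) The function $K_z\Lambda$ belongs to $\mathcal C$, is continuous, and is at least $\gamma'\max\{u'(\gamma),\Lambda(\gamma,\sigma\gamma')\}$.*

*(b) The operator $K_z$ preserves order. If $\Lambda_j\uparrow\Lambda$ in $\mathcal C$, then $K_z\Lambda_j\uparrow K_z\Lambda$.*

*(c) If $a\ge0$ and $\Lambda(y,\sigma)\le a/\sigma+U(y,z)/y$ everywhere, then $(K_z\Lambda)(x,\sigma)\le a/\sigma+V(x,z)/x$ everywhere.*

*(d) Suppose $\Lambda$ is continuous and $\inf_\sigma\Lambda(y,\sigma)\to\infty$ as $y\downarrow0$. Then the two terms of the maximum in (4.1) agree for exactly one $\rho\in(0,1)$, and this $\rho$ attains the infimum.*

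The proof is in the Appendix. In the next lemma the reader may take $\kappa=0$ until Section 5.

**Lemma 7.** *Let $\mu\in\mathcal M$. Let $\kappa:Z\to[0,\infty)$ be a Borel function such that, for all $x>0$ and $z\in Z$,*

$$\kappa(z)x\le V(x,z),\qquad\kappa(z)\le\beta\gamma'(x,z)\int\kappa(\xi)\,q(d\xi|z).$$

*Then there is an Euler plan from $s_1$ satisfying*

$$\mu_n+\beta^{n-1}\sigma_n\kappa(z_n)\le b_n\le\mu_n+\theta_n\beta^{n-1}V(s_n),\qquad n\ge1.\tag{4.2}$$

*Proof.* Choose finite, nonnegative Borel versions $\mu_n(z_1,\dots,z_n)$ for which the martingale identity holds at every history. This can be arranged recursively, by replacing $\mu_{n+1}$ with $\mu_n$ over the null set of histories where the identity fails.

Define functions of $(x,\sigma)$, depending also on $(z_1,\dots,z_n)$, by

$$f_n^0:=\frac{\beta^{1-n}\mu_n}{\sigma}+\kappa(z_n),\qquad\Lambda_n^j:=\beta\int f_{n+1}^j\,q(dz_{n+1}|z_n),\qquad f_n^{j+1}:=K_{z_n}\Lambda_n^j.$$

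By parts (a) and (c) of Lemma 6, and induction on $j$, these functions belong to $\mathcal C$ and

$$f_n^j(x,\sigma)\le\beta^{1-n}\mu_n/\sigma+V(x,z_n)/x.\tag{4.3}$$

They are jointly Borel, because the infimum in (4.1) can be restricted to rational $\rho$, by approximation from the right.

Part (a) and the hypothesis on $\kappa$ give $f_n^1\ge\gamma'\Lambda_n^0(\gamma,\sigma\gamma')\ge f_n^0$. Thus $f_n^j$ increases with $j$. By (4.3), monotone convergence and part (b), the limits $f_n$ and $\Lambda_n$ lie in $\mathcal C$ and satisfy

$$f_n=K_{z_n}\Lambda_n,\qquad\Lambda_n=\beta\int f_{n+1}\,q(dz_{n+1}|z_n).$$

Each $f_n$ is continuous in $(x,\sigma)$ by part (a). So is each $\Lambda_n$, since near $(y,\sigma)$ its integrand is dominated by $f_{n+1}(y/2,\sigma/2)$. Moreover,

$$\Lambda_n(y,\sigma)\ge\beta\int\gamma'(y,\xi)\,u'(\gamma(y,\xi))\,q(d\xi|z_n),$$

and the right side increases to $\infty$ as $y\downarrow0$. Hence part (d) applies.

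Start with $\sigma_1=x_1$. On day $n$, save the fraction $\rho_n$ that part (d) provides for $\Lambda_n$ at $(x_n,\sigma_n)$, and update $\sigma_n$ by (3.2). Then $\gamma'(s_n)u'(c_n)=f_n(x_n,\sigma_n)$, which also shows that the plan is measurable. Furthermore,

$$u'(c_n)=\Lambda_n(x_{n+1},\sigma_{n+1})=\beta\,\mathbb E_n\,p_{n+1}.$$

This is (3.1). Finally, (4.2) follows from $f_n\ge f_n^0$ and (4.3), on multiplying by $\beta^{n-1}\sigma_n$. $\square$

Let $B(s)$ be the number $L^\pi$ for the *hoarding plan* from $s$, which never consumes. No plan has a larger stock on any day, so $L^\pi\le B(s_1)$ for all $\pi$. Thus every plan is equalizing at $s_1$ if and only if $B(s_1)=0$.

This is the case when $u$ is bounded. It is also the case when the value $\hat V(s_1)$ for some larger discount factor $\hat\beta$ is finite, because then $\beta^n\mathbb E\,V(s_{n+1})\le(\beta/\hat\beta)^n\hat V(s_1)$.

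**Theorem 8.** *In the one-sector model, for every $\mu\in\mathcal M$ there is an Euler plan $\pi$ from $s_1$ with*

$$\mu^\pi\ge\mu\qquad\text{and}\qquad|\mu^\pi|-|\mu|\le B(s_1).$$

*If every plan is equalizing at $s_1$, then $\pi\mapsto\mu^\pi$ is a bijection from the Euler plans at $s_1$ onto $\mathcal M$, and the optimal plan corresponds to the zero measure.*

*Proof.* Apply Lemma 7 with $\kappa=0$. By (4.2), $\mu_n^\pi=\lim_N\mathbb E_nb_N\ge\mu_n$ and $|\mu^\pi|=\lim_N\mathbb E\,b_N\le|\mu|+L^\pi$. If $B(s_1)=0$, it follows that $\mu^\pi=\mu$. The remaining assertions are Theorem 5 and Lemma 3. $\square$

The set $\mathcal M$ depends only on the shocks. So, whenever every plan is equalizing, the Euler plans have the same parameter space whatever the utility and the technology.

We record two consequences. The transversality condition can be weakened by an exponential factor under uniformly decreasing returns, but its expectation cannot in general be removed.

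**Corollary 9.** *(a) Suppose $x\gamma'(x,z)\le\alpha\gamma(x,z)$ everywhere, with $0<\alpha<1$. An Euler plan is optimal if and only if $\liminf_n\alpha^{n-1}\mathbb E\,m_n=0$. If the elasticity is identically $\alpha$ and every plan is equalizing at $s_1$, then each positive number is the limit of $\alpha^{n-1}\mathbb E\,m_n$ for some Euler plan.*

*(b) Suppose $z_2,z_3,\dots$ are independent with a common nondegenerate law, and every plan is equalizing at $s_1$. Then some nonoptimal Euler plan has $m_n\to0$ almost surely.*

*Proof.* (a) By (3.4), $\alpha^{n-1}\mathbb E\,m_n\ge|\mu^\pi|$, while an optimal plan has $\mathbb E\,m_n\to0$. If the elasticity is identically $\alpha$, then $\alpha^{n-1}\mathbb E\,m_n=\mathbb E\,b_n\to|\mu^\pi|$, and Theorem 8 applies.

(b) Choose a Borel set $C$ with $a:=\mathbb P(z_2\in C)\in(0,1)$. Prescribe the densities $\mu_n=a^{1-n}\mathbf 1\{z_2,\dots,z_n\in C\}$, which form a bursting bubble in the sense of Blanchard and Watson (1982). The resulting plan is not optimal, since $|\mu|=1$. Almost surely $\mu_n=0$ for large $n$, and then $m_n\le Y_n$. The nonnegative supermartingale $Y_n$ tends to zero in mean, and hence almost surely. $\square$

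**Remark 1.** The equalizing hypothesis cannot simply be dropped from Theorem 8. Let $z_n=n$, $u(c)=c+2\sqrt c$ and $\gamma(x,n)=g_nx$, where

$$g_1=1,\qquad\beta g_{n+1}=\frac{1+1/n}{1+1/(n+1)}.$$

Feasibility means $\sum_n\beta^{n-1}(1+1/n)c_n\le2x_1$, and there is a similar constraint from every state. Since $u(c)\le1+2c$, the value is finite. The Euler equation says that $u'(c_n)=t(1+1/n)$ for a constant $t$. As $u'>1$, we must have $t\ge1$. Thus $c_n\le n^2$, with equality when $t=1$, and

$$|\mu^\pi|=t\Big(2x_1-\sum_n\beta^{n-1}(1+1/n)c_n\Big)\ge2x_1-\frac2{(1-\beta)^3}.$$

For large $x_1$, the measures of small mass do not occur. A similar loss of wealth underlies the examples without an optimal portfolio in Kramkov and Schachermayer (1999). $\square$

## 5 Thrifty and equalizing parts under constant returns

In this section $\gamma(x,z)=g(z)x$ with $g>0$, and we make no equalizing assumption. Now $\theta_n=1$, so $b_n=m_n$ and $T^\pi=|\mu^\pi|<\infty$. The boundary measure is the limit of the very quantity that appears in the transversality condition.

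**Lemma 10.** *There is a Borel function $\kappa\ge0$ such that, for $x>0$,*

$$B(x,z)=\kappa(z)x\le V(x,z),\qquad\kappa(z)=\beta g(z)\int\kappa(\xi)\,q(d\xi|z).$$

*Along every Euler plan, $p_n\ge\kappa(z_n)$ and $\beta^{n-1}\mathbb E[V(s_n)-\kappa(z_n)x_n]\to0$.*

*Proof.* Let $(Hf)(x,z):=\beta\int f(g(z)x,\xi)\,q(d\xi|z)$. The Bellman equation gives $HV\le V$. Therefore $H^nV\downarrow B$, and $HB=B$ by dominated convergence. The function $B$ is Borel, because $V$ is (see the Appendix). It is concave and nonnegative in $x$, so $B(x,z)/x$ is nonincreasing.

A player who starts with $2x$ can use any plan on one half of the stock and hoard the other half. If $r_n$ are the rewards of that plan from $(x,z)$, the Bellman inequality applied $N$ times gives

$$V(2x,z)\ge\sum_{n\le N}\mathbb E\,r_n+(H^NV)(x,z).$$

Hence $V(2x,z)\ge V(x,z)+B(x,z)\ge2B(x,z)$. The operator $H$ commutes with doubling $x$. Applying $H^n$ and letting $n\to\infty$, we get $B(2x,z)\ge2B(x,z)$. It follows that $B(x,z)/x$ is a constant $\kappa(z)$, and the equation for $\kappa$ is $HB=B$.

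The function $V-B$ is now concave and nonnegative on $(0,\infty)$, and thus nondecreasing. Comparison with the hoarding plan gives

$$0\le\beta^{n-1}\mathbb E(V-B)(s_n)\le(H^{n-1}V-B)(s_1)\to0.$$

Finally, by (2.5), $\kappa(z_1)x\le R^\pi+T^\pi+p_1(x-x_1)$. Letting $x\to\infty$ yields $p_1\ge\kappa(z_1)$. The same argument applies to the continuation from $s_n$. $\square$

The supermartingale $\{\beta^{n-1}V(s_n)\}$ has a boundary measure $\lambda^\pi\in\mathcal M$ of its own, with densities

$$\lambda_n^\pi:=\lim_N\beta^{N-1}\mathbb E_nV(s_N).$$

Its mass is $L^\pi$, and $\mathbb E|\beta^{n-1}V(s_n)-\lambda_n^\pi|\to0$.

**Theorem 11.** *In the one-sector model with constant returns, the boundary measure of every Euler plan has the form*

$$\mu^\pi=\tau^\pi+\lambda^\pi,\qquad\text{with }\tau^\pi\in\mathcal M.$$

*The plan is thrifty if and only if $\tau^\pi=0$, and equalizing if and only if $\lambda^\pi=0$. The map $\pi\mapsto\tau^\pi$ is a bijection from the Euler plans at $s_1$ onto $\mathcal M$.*

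*Proof.* Put $\tau_n:=\mu_n^\pi-\lambda_n^\pi$ and $e_n:=\beta^{n-1}(p_n-\kappa(z_n))x_n$. By Lemmas 3 and 10, $e_n\ge0$ and $\mathbb E|e_n-\tau_n|\to0$. The expected negative part of the martingale $\tau_n$ is nondecreasing and tends to zero, so $\tau_n\ge0$. The corresponding measure $\tau^\pi$ has mass $T^\pi-L^\pi$, which by Theorem 1 vanishes exactly for thrifty plans. The assertion about $\lambda^\pi$ is the definition of equalizing.

For injectivity, write $e_N=w_N(M_N-J_N)$, where $J_N:=\beta^{N-1}G_{N-1}\kappa(z_N)$. Under constant returns, $J_N$ does not depend on the plan. If $\pi\ne\tilde\pi$, then on the events $A_N$ of Lemma 4,

$$e_N-\tilde e_N=w_N(M_N-\tilde M_N)+(w_N-\tilde w_N)(\tilde M_N-J_N)\ge w_N(M_N-\tilde M_N).$$

So $\mathbb E|e_N-\tilde e_N|$ does not tend to zero, and $\tau^\pi\ne\tau^{\tilde\pi}$.

For surjectivity, let $\mu\in\mathcal M$, and apply Lemma 7 with the function $\kappa$ of Lemma 10. Since $\sigma_n=x_n$, the inequalities (4.2) become

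$$\mu_n\le e_n\le\mu_n+\beta^{n-1}[V(s_n)-\kappa(z_n)x_n].$$

By Lemma 10, $\mathbb E|e_n-\mu_n|\to0$. Thus $\tau^\pi=\mu$. $\square$

We do not know how to describe the attainable boundary measures exactly when the technology is nonlinear and $B(s_1)>0$. With several capital goods, Theorem 2 gives uniqueness, but we have no counterpart of Theorem 8.

## 6 Appendix on the one-day equation

*Proof of Lemma 6.* Fix $z$ and omit it from the notation. Let $\varphi(x,\sigma)$ be the infimum in (4.1), so that $K\Lambda=\gamma'\varphi$. As $\rho$ runs from $0$ to $1$, the first term of the maximum increases strictly and continuously from $u'(\gamma)$ to $\infty$. The second term is finite and nonincreasing. These facts give the lower bound in (a), and, with the intermediate value theorem, they give (d). For $t>u'(\gamma)$, let $\rho_t\in(0,1)$ be the solution of $u'((1-\rho)\gamma)=t$.

(a) For fixed $\rho$, both

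$$\gamma'u'((1-\rho)\gamma)\qquad\text{and}\qquad\gamma'\Lambda(\rho\gamma,\rho\sigma\gamma')=\frac{(\rho\sigma\gamma')\,\Lambda(\rho\gamma,\rho\sigma\gamma')}{\rho\sigma}$$

belong to $\mathcal C$ as functions of $(x,\sigma)$, because $\gamma$ is increasing and $\gamma'$ is nonincreasing. The class $\mathcal C$ is closed under finite maxima and under infima. Hence $K\Lambda\in\mathcal C$.

To prove continuity, fix $\sigma$ and define $C(x)\in(0,\gamma(x)]$ by $u'(C(x))=\varphi(x,\sigma)$. Let $x<\hat x$ and $\Delta:=\gamma(\hat x)-\gamma(x)$. We claim that

$$\gamma'(\hat x)u'(C(\hat x))\le\gamma'(x)u'(C(x)),\qquad C(\hat x)\le C(x)+\Delta.\tag{6.1}$$

The first inequality holds because $K\Lambda\in\mathcal C$. For the second we may suppose $C(\hat x)>\Delta$. Take $c\in(\Delta,C(\hat x))$. Since $\varphi(\hat x,\sigma)<u'(c)$, there is a $\hat\rho$ such that $y:=\hat\rho\gamma(\hat x)$ satisfies

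$$\gamma(\hat x)-y>c,\qquad\Lambda(y,\hat\rho\sigma\gamma'(\hat x))<u'(c).$$

At $x$, save the same amount $y$. Consumption then exceeds $c-\Delta$. The saving rate $\rho=y/\gamma(x)$ satisfies $\rho\gamma'(x)\ge\hat\rho\gamma'(\hat x)$, so the term involving $\Lambda$ does not increase. Thus $\varphi(x,\sigma)\le u'(c-\Delta)$, that is, $C(x)\ge c-\Delta$. Letting $c\uparrow C(\hat x)$ proves (6.1).

The functions $\gamma$, $\gamma'$ and $u'$ are continuous, and $u'$ is strictly decreasing. So (6.1) implies that $C$, and with it $K\Lambda$, is continuous in $x$. Joint continuity follows, because every $f\in\mathcal C$ satisfies $(\sigma/\hat\sigma)f(x,\sigma)\le f(x,\hat\sigma)\le f(x,\sigma)$ for $\sigma<\hat\sigma$.

(b) That $K$ preserves order is clear. Let $\varphi_j$ correspond to $\Lambda_j$, and take $t>\sup_j\varphi_j$. For each $j$, both terms of the maximum are below $t$ at some $\rho$, and necessarily $\rho<\rho_t$. Hence $\Lambda_j(\rho_t\gamma,\rho_t\sigma\gamma')<t$. Letting $j\to\infty$ and using $\rho_t$ in (4.1), we obtain $\varphi\le t$.

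(c) If $\varphi=u'(\gamma)$, then $\gamma\varphi\le u(\gamma)\le V(x)$. Otherwise take $t\in(u'(\gamma),\varphi)$, and put $y=\rho_t\gamma$ and $c=\gamma-y$. Then $u'(c)=t<\Lambda(y,\rho_t\sigma\gamma')$. The hypothesis and the Bellman equation give

$$t\gamma=cu'(c)+ty\le u(c)+U(y)+\frac{a\gamma}{\sigma\gamma'}\le V(x)+\frac{a\gamma}{\sigma\gamma'}.$$

In either case $\gamma\varphi\le V(x)+a\gamma/(\sigma\gamma')$. Multiply by $\gamma'/\gamma$, which is at most $1/x$. $\square$

**Remark 2.** *Measurability.* In the one-sector model $V$ is Borel. Indeed, $V$ is the limit of the optimal $n$-day rewards, which are obtained by backward induction (K&S, Theorem 5). Each step maximizes a finite concave function of the saving rate over $[0,1]$, and the supremum is unchanged if only rational rates in $(0,1)$ are allowed. $\square$
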